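# Secrecy Capacity Profiles of Discrete Memoryless Parallel Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which gains can arise from coding across the subchannels of a discrete memoryless parallel relay-eavesdropper channel. To $L$ subchannels we attach a *profile*, which lists the secrecy capacity of every subset of them. We determine the set of all profiles up to its boundary. Every profile is a minimum of finitely many nonnegative additive set functions, that is, a nonnegative totally balanced game. Conversely, every interior point of the cone of these games is exactly the profile of some finite-alphabet subchannels, even with a relay that does not hear the source. In particular, for every $L$ and $\epsilon>0$ there are $L$ subchannels whose joint secrecy capacity is at least $1/\epsilon$, while any $L-1$ of them give at most $\epsilon$. It follows that no max-min of a bounded number of sums over subchannels, with time sharing allowed, approximates the secrecy capacity of all such channels within a constant factor. We also show that, for finite-state fading known to all nodes, the secrecy capacity can uniformly approximate any nonnegative continuous concave function of the state distribution. The alphabets in our constructions grow with $L$ and with the required accuracy.

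## I. Introduction

The wiretap channel of Wyner [2] and Csiszár and Körner [3] turns a statistical advantage of the legitimate receiver into confidentiality. When several independent wiretap channels are available, their secrecy capacities add [4]. Each subchannel then has a value of its own, whatever the others may be.

Lai and El Gamal [5] added a trusted relay to the wiretap model. They showed that it can help even when it does not hear the source, by transmitting noise; see also [6]. Awan, Zaidi and Vandendorpe [1] studied the parallel version of this model and gave inner and outer bounds built from a few sums over the subchannels. They also observed that additivity fails. In their two-subchannel example, coding across the subchannels achieves rate 4 and separate coding achieves rate 3.

The failure can be much more pronounced. Let the source input $X_1$ and the relay input $X_2$ be bits. On one subchannel, the destination receives $X_2$ and the eavesdropper receives nothing. On another, both receive $X_1\oplus X_2$. Each has secrecy capacity zero. Together they carry one secret bit, since the relay can send the same random bit on both.

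In this paper we ask how far this goes. Can a gain require the presence of a hundred different subchannels? More generally, which functions of $S$ can be the secrecy capacity of the set $S$ of subchannels?

Failures of additivity are known in other settings. Parallel Gaussian interference channels can be inseparable [7]. Two arbitrarily varying wiretap channels of zero secrecy capacity can have positive capacity together [8], [9]. There are related effects for the quantum and private capacities of quantum channels [10], [11]. Shirokov [12] formulated superactivation by $n$ channels and gave an example with $n=3$ for the one-shot quantum zero-error capacity. We are not aware of an earlier description of all possible patterns of gain, or of a gain of unbounded order, for relay-eavesdropper channels.

***Contributions.*** We show that, apart from boundary cases, the only constraints on the capacities of the subsets are those imposed by time sharing. These constraints are the balancedness inequalities of cooperative game theory [13], [14]. Every function in the interior of the cone that they define is attained exactly, with finite alphabets and a relay that hears nothing.

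The main step is to construct, for every $k$, a subchannel that is nearly useless unless it is accompanied by $k$ different public links. Each link computes an inner product of the source's and the relay's inputs. We prove that, for every block code, links of one type are almost worthless as substitutes for links of another type. A fixed-point argument then removes the approximation error.

Section II states the characterization and its consequences. Section III gives the construction, Section IV applies it to fading, and Section V concludes the paper. The two longer proofs are in the appendices.

***Notations.*** We write $[L]=\{1,\dots,L\}$ and $X^i=(X_1,\dots,X_i)$. For $w\in\mathbb R^L$ and $S\subseteq[L]$, we put $w(S)=\sum_{l\in S}w_l$. Logarithms are to base 2, and $h$ is the binary entropy function.

## II. Discrete Memoryless Channel

### A. Channel Model

*Definition 1:* A *subchannel* is a transition law $p(y,y_r,z|x_1,x_2)$ on finite alphabets. The inputs $x_1,x_2$ belong to the source and the relay. The outputs $y,y_r,z$ belong to the destination, the relay and the eavesdropper. The subchannel is *deaf* if $y_r$ is constant. A parallel channel is a product of subchannels, used memorylessly. Such a product is again a subchannel.

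*Definition 2:* In a code of length $n$, the source maps a uniform message $W$ of rate $R$ stochastically to its inputs. The relay's inputs at time $i$ depend on its outputs before time $i$ and on its private randomness. The two nodes share no randomness. The rate $R$ is *achievable* if there are codes, one for each $n$, whose error probability and leakage $I(W;Z^n)/n$ tend to zero. The secrecy capacity is the supremum of the achievable rates.

*Definition 3:* The *profile* of $L$ subchannels is the function $S\mapsto C_s(S)$, where $C_s(S)$ is the secrecy capacity of the product of the subchannels in $S\subseteq[L]$, and $C_s(\emptyset)=0$. We denote by $\mathcal B_L$ the set of functions of the form

$$
v(S)=\min_{1\le j\le k}w^j(S),\qquad k\ge1,\quad w^1,\dots,w^k\in\mathbb R_{\ge0}^L .
$$

Both profiles and members of $\mathcal B_L$ are regarded as points of $\mathbb R^{2^L-1}$. The members of $\mathcal B_L$ are known as the nonnegative totally balanced games [14].

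### B. Outer Bound

**Theorem 1.** *The profile of any $L$ subchannels, deaf or not, belongs to $\mathcal B_L$.*

*Proof.* Fix a nonempty set $S$. Let $T_1,\dots,T_m$ be subsets of $S$, possibly repeated, such that no subchannel belongs to more than $q$ of them. Take a code of length $n$ for each $T_a$, with independent messages and independent randomness.

Run these codes in $n$ rounds, each consisting of $q$ uses of the subchannels in $S$. In round $i$, every code receives one slot on each of its subchannels and sends its $i$-th symbols there. The relay needs only outputs from earlier rounds. The subchannels are independent and memoryless, so each code sees the channel for which it was designed. The total error probability and leakage are at most the sums of the individual ones. Hence $\sum_aC_s(T_a)\le qC_s(S)$.

It follows, first for rational weights and then by continuity for all weights, that

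$$
\sum_{T\subseteq S}\lambda_TC_s(T)\le C_s(S)\quad\text{whenever }\lambda\ge0\text{ and }\sum_{T\ni l}\lambda_T\le1\text{ for all }l\in S. \tag{1}
$$

We finish with the standard duality argument [13], [14]. The largest value of the left side of (1) is $C_s(S)$. By linear programming duality, there is $w^S\in\mathbb R_{\ge0}^S$ with $w^S(S)=C_s(S)$ and $w^S(T)\ge C_s(T)$ for all $T\subseteq S$. For $l\notin S$, put $w^S_l=\max_TC_s(T)$. Then $C_s(T)=\min_Sw^S(T)$ for every $T$. ∎

*Remark 1:* Every member of $\mathcal B_L$ satisfies the inequalities (1). The proof therefore shows that these inequalities and nonnegativity define $\mathcal B_L$, which is thus a closed convex cone.

### C. Achievable Profiles

**Theorem 2.** *For every $v\in\mathcal B_L$ and every $\epsilon>0$, there are $L$ deaf subchannels with finite alphabets such that*

$$
C_s(S)=v(S)+\epsilon|S|^2\qquad\text{for all }S\subseteq[L].
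$$

*In particular, every interior point of $\mathcal B_L$ is a profile, and the closure of the set of profiles is $\mathcal B_L$.*

*Proof.* The first statement is proved in Appendix II, using the results of Section III. If $v'$ is an interior point of $\mathcal B_L$, then $v'(S)-\epsilon|S|^2$ belongs to $\mathcal B_L$ for small $\epsilon$, so $v'$ is a profile. The statement about the closure follows from Theorem 1 and Remark 1. ∎

*Remark 2:* Suppose that each subchannel had a separate relay with its own independent randomness. For fixed relay strategies, the $n$-letter subchannels would be independent wiretap channels, and [4] would make the profile additive. All the variety in Theorem 2 therefore comes from the relay's ability to correlate its noise across subchannels. Letting the relay also hear the source does not enlarge the closure of the set of profiles.

**Corollary 1.** *Let $\mathcal A$ be a family of nonempty subsets of $[L]$ that is closed under taking supersets. For every $\epsilon>0$ there are $L$ deaf subchannels with*

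$$
C_s(S)\ge1/\epsilon\quad\text{for }S\in\mathcal A,\qquad C_s(S)\le\epsilon\quad\text{for }S\notin\mathcal A .
$$

*Proof.* The function $v(S)=\epsilon^{-1}\min_{T\notin\mathcal A}|S\setminus T|$ belongs to $\mathcal B_L$. It vanishes outside $\mathcal A$ and is at least $1/\epsilon$ on $\mathcal A$. Apply Theorem 2 with $\epsilon/L^2$ in place of $\epsilon$. ∎

The choice $\mathcal A=\{[L]\}$ gives subchannels that are nearly worthless unless all $L$ are present. This limits the form that a capacity formula can take.

*Definition 4:* A *formula with $m$ sums* assigns to each deaf subchannel $\mathcal N$ a nonempty set $\mathcal U(\mathcal N)\subset\mathbb R^m$ that is closed under multiplication by numbers in $[0,1]$. Its value for subchannels $(\mathcal N_l)_{l\in S}$ is

$$
G(S)=\sup_{u_l\in\mathcal U(\mathcal N_l)}\ \min_{1\le a\le m}\ \sum_{l\in S}u_{l,a}.
$$

The closure condition lets each subchannel idle for a fraction of the time. The sets $\mathcal U(\mathcal N)$ are otherwise arbitrary. They may involve any auxiliary variables, and even multi-letter optimization within one subchannel.

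**Corollary 2.** *Let $G$ be a formula with $m$ sums, or a maximum of finitely many such formulas. There is no constant $\kappa$ for which $G/\kappa\le C_s\le\kappa G$ holds for all collections of at most $m+1$ deaf subchannels.*

*Proof.* Suppose that every coordinate of $\sum_{l=1}^Lu_l$ is at least $\gamma$. Consider the matrix game with entries $u_{l,a}$, in which the maximizer chooses $l$. Its value is at least $\gamma/L$. The minimizer has $m$ pure strategies, so the maximizer has an optimal strategy $(t_l)$ supported on at most $m$ indices. Since $t_lu_l\in\mathcal U(\mathcal N_l)$, we obtain

$$
G([L])\le L\max_{|T|\le m}G(T).
$$

This inequality also holds for a maximum of formulas. Take $L=m+1$ and the subchannels of Corollary 1 with $\mathcal A=\{[L]\}$. The assumed approximation gives $1/\epsilon\le\kappa^2L\epsilon$, which fails for small $\epsilon$. ∎

*Remark 3:* At perfect secrecy, and with idling allowed, the outer bound of [1, Theorem 1] is a formula with four sums. The inner bound of [1, Theorem 2] is a maximum of two formulas with six sums, the relay's mode on subchannel $l$ being part of the choice of $u_l$. Corollary 2 applies to both, and to any refinement of them that keeps this form.

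## III. A Subchannel That Needs $k$ Different Links

All channels in this section are deaf. For such a channel $\mathcal N$, define

$$
\Delta(\mathcal N)=\sup\,\{I(V;Y)-I(V;Z)\},
$$

where the supremum is over distributions $p(v,x_1)p(x_2)$ with $V$ finite.

**Lemma 1.** *The secrecy capacity of a deaf channel $\mathcal N$ is $\sup_n\Delta(\mathcal N^n)/n$, where $\mathcal N^n$ is the product of $n$ copies. For fixed alphabets, it is continuous in the transition law.*

*Proof.* The converse is Fano's inequality with $V=W$. For achievability, let the relay send independent blocks of length $n$ with a fixed distribution. The source then faces a memoryless wiretap channel on blocks, whose secrecy capacity is $\max\{I(V;Y^n)-I(V;Z^n)\}$ by [3].

Now let two transition laws be within total variation $\delta\le1/2$ for every input pair. Couple their outputs letter by letter, so that each letter differs with probability at most $\delta$. By Fano's inequality, $H(Y^n|Y'^n)$ and $H(Y'^n|Y^n)$ are at most $n(h(\delta)+\delta\log|\mathcal Y|)$. This bounds $|I(V;Y^n)-I(V;Y'^n)|$. The same argument applies to $Z^n$, so the normalized differences are continuous uniformly in $n$. ∎

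Continuity of regularized capacities is proved in a similar spirit in [15].

### A. Channel Model

Fix integers $k\ge1$ and $K\ge6$ and a real number $c\in(0,K]$. Put $\theta=c/K$ and

$$
b_j=K^{j+1},\qquad r=K^{k+2},\qquad N_j=K^{2k+3-j},\qquad N=N_1 .
$$

Thus $K,b_1,\dots,b_k,r,N_k,\dots,N_1$ are consecutive powers of $K$.

For binary strings $x,a$ of length at least $N_j$, read the first $N_j$ bits of each as a vector of $N_j/b_j$ elements of $\mathbb F_{2^{b_j}}$, using an $\mathbb F_2$-basis of this field. Let $f_j(x,a)$ be the inner product of these two vectors. It is $\mathbb F_2$-linear in each argument. Split its $b_j$ bits into $K^j$ words of $K$ bits, and denote the $t$-th word by $f_j(x,a)[t]$.

**Links.** In a *link of type $j$*, the source sends $x\in\mathbb F_2^{N_j}$ and the relay sends $a\in\mathbb F_2^{N_j}$. With some probability, independent of the inputs, the destination and the eavesdropper both receive $f_j(x,a)$. Otherwise both receive an erasure symbol. We call this probability the *reliability* of the link.

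**The gate.** The source sends $(D,X)\in\mathbb F_2^K\times\mathbb F_2^N$, and the relay sends $A\in\mathbb F_2^N$. The channel draws the following variables independently:

- a flag $B\in\{0,1\}$ with $\Pr(B=1)=\theta$;
- uniform indices $\tau_j\in[K^j]$, for $j=1,\dots,k$;
- binary $(N-r)\times N$ matrices $\Phi,\Psi$, uniform among those of full rank;
- uniform binary $K\times N$ matrices $\Phi',\Psi'$.

Let $\Lambda$ be the list of these variables, and put

$$
Q=D+\sum_{j=1}^kf_j(X,A)[\tau_j].
$$

The outputs are

$$
Y=(\Lambda,\ BQ),\qquad Z=(\Lambda,\ \Phi X,\ \Psi A,\ Q+\Phi'X,\ Q+\Psi'A).
$$

The idea is as follows. The eavesdropper recovers $Q$ unless both $X$ and $A$ have nearly full entropy. When they do, the inner products are nearly uniform, and the destination must learn all $k$ of them to remove the mask from $D$. A link of type below $j$ has too short an output to deliver much of $f_j$. A link of type above $j$ has too short an input.

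Inner products are classical two-source extractors [16]. Channels that announce their own random parameters are also used to separate capacities in [11].

### B. Lower Bound on the Secrecy Rate

**Theorem 3.** *Suppose that a product of gates and links contains at least $m$ gates, and at least $m$ links of reliability one of each type. Then $\Delta\ge(c-2^{-K})m$.*

*Proof.* Form $m$ *packets*, each consisting of one gate and one reliable link of each type. Use the packets independently, and send constants on everything else. It suffices to treat one packet.

Let $V=D$, with $D,X,A$ independent and uniform. On link $j$, send the first $N_j$ bits of $X$ and of $A$. The links output $P=(f_1(X,A),\dots,f_k(X,A))$. The destination learns $D$ when $B=1$, and learns nothing about it otherwise. Hence $I(D;Y,P)=\theta K=c$.

Put $\Sigma=(\Lambda,\Phi X,\Psi A,P)$, which is independent of $D$. The eavesdropper's observation is equivalent to $(\Sigma,\,D+\Phi'X,\,D+\Psi'A)$. By the chain rule,

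$$
I(D;Z,P)\le\big[K-H(\Phi'X|\Sigma,D,A)\big]+\big[K-H(\Psi'A|\Sigma,D,X)\big].
$$

Given $(\Sigma,D,A)$, the vector $X$ is uniform on a coset of the subspace

$$
\{x:\ \Phi x=0,\ f_j(x,A)=0\text{ for all }j\}.
$$

This subspace has dimension at least $r-\sum_jb_j$ and is independent of $\Phi'$. A union bound over the nonzero linear functionals on $\mathbb F_2^K$ shows that $\Phi'$ maps it onto $\mathbb F_2^K$, except with probability at most

$$
2^{K-r+\sum_jb_j}\le2^{-(K-2)K^{k+1}}\le2^{-4K^2}.
$$

The first bracket is therefore at most $K2^{-4K^2}$. By symmetry, so is the second. Their sum is at most $2^{-K}$. ∎

### C. Upper Bound on the Secrecy Rate

**Theorem 4.** *For a product of $n$ gates and $n_j$ links of type $j$, $j=1,\dots,k$, with arbitrary reliabilities,*

$$
\Delta\le c\min_jn_j+\frac{15c}{K}\Big(n+\sum_{j=1}^kn_j\Big). \tag{2}
$$

*The same bound holds for the secrecy capacity of this product.*

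*Proof.* Inequality (2) is proved in Appendix I. Taking several copies of the product multiplies $n$ and all the $n_j$ by the same factor. The second statement therefore follows from Lemma 1. ∎

*Remark 4:* Fix $c$ and the numbers of gates and links, with $n\ge\min_jn_j$ and all reliabilities equal to one. As $K\to\infty$, Theorems 3 and 4 show that the secrecy capacity tends to $c\min_jn_j$. Each type of link thus acts as a separate cut, although there is only one relay and it hears nothing.

## IV. Example Application

As in [1], we pass from parallel channels to fading. Let the states be i.i.d. with distribution $\pi$ on $[L]$, and known in advance to all four nodes. At each time, only the subchannel named by the current state is used. Leakage is measured conditionally on the state sequence. Denote the resulting ergodic secrecy capacity by $C_{\rm erg}(\pi)$.

Without a relay, this capacity is linear in $\pi$, by the additivity in [4]. With a relay it need not be.

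**Theorem 5.** *Let $\varphi$ be a nonnegative continuous concave function on the set of distributions on $[L]$. For every $\epsilon>0$, there are $L$ deaf subchannels with finite alphabets such that $|C_{\rm erg}(\pi)-\varphi(\pi)|\le\epsilon$ for all $\pi$.*

*Proof.* The function $\varphi$ is the infimum of its affine majorants. On the simplex, such a majorant is a linear function with nonnegative coefficients, because $\varphi\ge0$ at the vertices. By compactness, there are $w^1,\dots,w^k\in\mathbb R^L_{\ge0}$ with

$$
\varphi(\pi)\le\min_j\sum_l\pi_lw_l^j\le\varphi(\pi)+\epsilon/3\qquad\text{for all }\pi .
$$

Put $c=\epsilon/3$ and $n_{jl}=\lceil w^j_l/c\rceil$, and choose an integer $n_0\ge1$ that is at least every $n_{jl}$. Let subchannel $l$ consist of $n_0$ gates and $n_{jl}$ links of type $j$ for each $j$, all of reliability one. Put $\mu(\pi)=\min_j\sum_l\pi_ln_{jl}$. Then $0\le c\mu-\varphi\le2\epsilon/3$.

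With probability tending to one, $n$ channel uses contain $n(\mu(\pi)-o(1))$ packets. On this event we use a wiretap code over the packets, and otherwise we send constants. The proof of Theorem 3 gives $C_{\rm erg}(\pi)\ge(c-2^{-K})\mu(\pi)$.

For the converse, apply Fano's inequality, and then apply (2) for each state sequence. The expectation of a minimum is at most the minimum of the expectations. Hence

$$
C_{\rm erg}(\pi)\le c\mu(\pi)+15c(k+1)n_0/K .
$$

Since $\mu\le n_0$, a sufficiently large $K$ gives the result for all $\pi$ at once. ∎

## V. Conclusions

We determined, up to the boundary of the cone of totally balanced games, how the secrecy capacity of a discrete memoryless parallel relay-eavesdropper channel can depend on the set of available subchannels. In the interior of that cone, time sharing is the only constraint. Gains can require arbitrarily many subchannels at once, and a bounded number of sums over subchannels cannot capture them within a constant factor.

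We have not determined which boundary points are profiles. In particular, we do not know whether the small capacities in Corollary 1 can always be made exactly zero. Our constructions use large alphabets, and we make no claim about Gaussian subchannels.

## Appendix I: Proof of Theorem 4

We need one property of inner products. Its proof is the entropy argument for Chang's lemma [17], carried out over a larger field.

**Lemma 2.** *Let $A$ be a random vector in $\mathbb F_{2^b}^m$, and put $d=mb-H(A)$. Then $H(\langle x,A\rangle)\ge b-2d/m$ for all $x$ outside a set of at most $2^{mb/2}$ vectors.*

*Proof.* Suppose that $x_1,\dots,x_t$, with $t\ge1$, are linearly independent and violate the inequality. Complete them to a basis. The inner products with the basis vectors determine $A$, so

$$
mb-d\le\sum_{s=1}^tH(\langle x_s,A\rangle)+(m-t)b<mb-2td/m .
$$

This forces $t<m/2$. The violating vectors therefore span a space of dimension less than $m/2$. ∎

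Fix a type $j$ and an input distribution. Number the gates by $i=1,\dots,n$, and attach the index $i$ to their variables. We use the following notation:

- $M$ consists of $V$ and all the source's inputs, to gates and links;
- $U$ consists of the relay's inputs to the links of types greater than $j$;
- $P$ consists of the outputs of all links.

The variable $M$, the collection of the relay's inputs, and the channel randomness are mutually independent. We must bound

$$
\Delta_0=I(V;Y^n,P)-I(V;Z^n,P).
$$

**a) We first single out the gates with unpredictable inputs.** Put

$$
\Pi_i=(\Psi^n,\Psi_1A_1,\dots,\Psi_{i-1}A_{i-1}).
$$

Let $p_i$ be the distribution of $X_i$, and let $q_i(\cdot|\Pi_i)$ be the conditional distribution of $A_i$. The latter does not depend on $\Psi_i,\dots,\Psi_n$. Define

$$
\xi_i=\mathbf 1\{p_i(X_i)\le2^{2r-N}\},\qquad
\eta_i=\mathbf 1\{q_i(A_i|\Pi_i)\le2^{2r-N}\},\qquad
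g_i=\xi_i\eta_i ,
$$

and put $\Gamma=\sum_i\Pr(g_i=1)$. The variable $\xi_i$ is a function of $M$, and $\eta_i$ is a function of $(A^i,\Psi^{i-1})$. In particular, they are independent.

**b) We show that the eavesdropper can recover $Q_i$ on the other gates.** If $\xi_i=0$, then $X_i$ belongs to a fixed list of at most $2^{N-2r}$ strings. For every $x\ne0$, we have $\Pr(\Phi_ix=0)\le2^{r-N}$. The probability that $\xi_i=0$ and another member of the list has the same image under $\Phi_i$ is therefore at most $2^{-r}$.

The same bound holds for $A_i$ when $\eta_i=0$. Indeed, its list is determined by $\Pi_i$, which the eavesdropper knows, and $\Psi_i$ is independent of the pair formed by this list and $A_i$. Either $X_i$ or $A_i$, together with $Z_i$, determines $Q_i$.

Put

$$
E_i=B_i\cdot\big(\xi_i,\ \eta_i,\ (1-g_i)Q_i\big).
$$

Given $Z^n$, the variable $E_i$ is known if $B_i=0$. If $B_i=1$, it is specified by $\xi_i$, $\eta_i$, one bit indicating whether the above decoding fails, and $K$ further bits in case of failure. The failure event is independent of $B_i$. Hence

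$$
H(E^n|Z^n)\le n\theta\,(3+2K2^{-r})\le4n\theta .
$$

Put $Q_i^*=B_ig_iQ_i$. The output $Y_i$ is determined by $(\Lambda_i,E_i,Q_i^*)$, and $Z^n$ contains $\Lambda^n$. Therefore

$$
\begin{aligned}
\Delta_0&\le I(V;\Lambda^n,P,E^n,Q^{*n})-I(V;\Lambda^n,P,E^n)+4n\theta\\
&\le H(Q^{*n}|\Lambda^n,E^n)-H(Q^{*n}|V,\Lambda^n,P,E^n)+4n\theta\\
&\le c\,\Gamma-H(Q^{*n}|V,\Lambda^n,P,E^n)+4n\theta .
\end{aligned} \tag{3}
$$

In the last step we used that $B_ig_i$ is determined by $E_i$, and equals one with probability $\theta\Pr(g_i=1)$.

**c) We relate the remaining entropy to that of the inner products.** Put

$$
F_i=g_if_j(X_i,A_i),\qquad Q_i^\circ=Q_i-F_i[\tau_{ji}].
$$

When $g_i=1$, the word $Q_i^\circ$ does not depend on $\tau_{ji}$. Let $\Lambda^\circ$ be obtained from $\Lambda^n$ by omitting all flags $B_i$, and the indices $\tau_{ji}$ for which $g_i=1$. Put

$$
\Theta=(M,\ U,\ \eta^n,\ Q^{\circ n},\ P,\ \Lambda^\circ).
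$$

None of $g^n$, $\Theta$ and $F^n$ depends on the omitted variables. Conditionally on $(\Theta,F^n)$, those variables are therefore still independent and have their original distributions.

The pair $(\Theta,\Lambda^n)$ determines $V$, $P$, $E^n$ and $g^n$. Also $Q_i^*=B_ig_iQ_i^\circ+B_iF_i[\tau_{ji}]$. Arguing as in Shearer's inequality [18], we obtain

$$
\begin{aligned}
H(Q^{*n}|V,\Lambda^n,P,E^n)
&\ge\sum_iH\big(B_iF_i[\tau_{ji}]\,\big|\,F^{i-1},\Theta,\Lambda^n\big)\\
&=\frac{\theta}{K^j}\sum_i\sum_{t=1}^{K^j}H\big(F_i[t]\,\big|\,F^{i-1},\Theta\big)\\
&\ge\frac{c}{b_j}\,H(F^n|\Theta).
\end{aligned} \tag{4}
$$

We now remove part of the conditioning. Given $(M,U,\Psi^n,\eta^n)$, the rest of $\Lambda^\circ$ and the erasure pattern of the links are independent of $F^n$. Once they are also given, the outputs of the links of types above $j$ are determined. Each link of type $j'\le j$ contributes at most $b_{j'}$ bits, and $Q^{\circ n}$ contributes at most $nK$ bits. Thus

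$$
H(F^n|\Theta)\ge H(F^n|M,U,\Psi^n,\eta^n)-nK-\sum_{j'\le j}n_{j'}b_{j'} . \tag{5}
$$

**d) We bound the entropy of the inner products.** Put $\Omega_i=(U,\Psi^n,A^{i-1},\eta_i)$. The pair $(F^{i-1},\eta^{i-1})$ is a function of $(M,\Psi^n,A^{i-1})$. The chain rule gives

$$
\begin{aligned}
H(F^n|M,U,\Psi^n,\eta^n)&\ge H(F^n,\eta^n|M,U,\Psi^n)-n\\
&\ge\sum_iH(F_i|M,\Omega_i)-n .
\end{aligned} \tag{6}
$$

Fix a value $\omega$ of $\Omega_i$ in which $\eta_i=1$, and put $d_i(\omega)=N-H(A_i|\Omega_i=\omega)$. Given $\omega$, the first $N_j$ bits of $A_i$ have entropy at least $N_j-d_i(\omega)$. Apply Lemma 2 to them, with $b=b_j$ and $m=N_j/b_j$.

The pair $(A_i,\Omega_i)$ is independent of $M$. By the definition of $\xi_i$, the conditional probability that $\xi_i=1$ and the first $N_j$ bits of $X_i$ lie in the exceptional set is at most

$$
2^{N_j/2}\cdot2^{N-N_j}\cdot2^{2r-N}=2^{2r-N_j/2}\le2^{-r},
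$$

since $N_j\ge Kr\ge6r$. Consequently

$$
H(F_i|M,\Omega_i=\omega)\ge b_j\Big[\Pr(\xi_i=1)-2^{-r}-\frac{2d_i(\omega)}{N_j}\Big].
$$

Averaging over $\omega$ and summing over $i$ gives

$$
\sum_iH(F_i|M,\Omega_i)\ge b_j\Big[\Gamma-n2^{-r}-\frac2{N_j}\sum_i\mathbb E\,[\eta_id_i(\Omega_i)]\Big]. \tag{7}
$$

**e) We bound the total entropy deficiency.** Fix a value of $\Pi_i$, and let $\alpha>0$ be the conditional probability that $\eta_i=1$. Given this value and $\eta_i=1$, every value of $A_i$ has probability at most $2^{2r-N}/\alpha$. Since $2r\alpha-\alpha\log\alpha\le2r+1$, averaging gives

$$
\Pr(\eta_i=1)\big[N-H(A_i|\Pi_i,\eta_i=1)\big]\le2r+1 .
$$

The variable $\Omega_i$ is equivalent to $(\Pi_i,\eta_i,U,A^{i-1})$, and $\eta_i$ is a function of $(A_i,\Pi_i)$. Therefore

$$
\begin{aligned}
\mathbb E\,[\eta_id_i(\Omega_i)]&\le2r+1+I(A_i;U,A^{i-1}|\Pi_i,\eta_i)\\
&\le2r+1+I(A_i;U,A^{i-1}|\Pi_i).
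\end{aligned}
$$

Each $\Psi_i$ has a kernel of dimension $r$, so $H(A_i|\Pi_i)\le H(\Psi_iA_i|\Pi_i)+r$. Moreover,

$$
\sum_iH(\Psi_iA_i|\Pi_i)=H(\Psi_1A_1,\dots,\Psi_nA_n|\Psi^n)\le H(A^n).
$$

It follows that

$$
\sum_iI(A_i;U,A^{i-1}|\Pi_i)=\sum_iH(A_i|\Pi_i)-H(A^n|U)\le nr+H(U),
$$

and hence

$$
\sum_i\mathbb E\,[\eta_id_i(\Omega_i)]\le n(3r+1)+H(U). \tag{8}
$$

**f) We combine the bounds.** When (4)–(8) are substituted into (3), the terms in $\Gamma$ cancel. This leaves

$$
\frac{\Delta_0}{c}\le n\Big[\frac4K+\frac{K+1}{b_j}+2^{-r}+\frac{2(3r+1)}{N_j}\Big]+\sum_{j'\le j}\frac{n_{j'}b_{j'}}{b_j}+\frac{2H(U)}{N_j}.
$$

The four terms in the bracket are at most $4/K$, $2/K$, $1/K$ and $8/K$, respectively. We have $b_{j'}\le b_j/K$ for $j'<j$. Finally,

$$
H(U)\le\sum_{j'>j}n_{j'}N_{j'}\le\frac{N_j}{K}\sum_{j'>j}n_{j'} .
$$

Therefore

$$
\frac{\Delta_0}c\le n_j+\frac{15}Kn+\frac2K\sum_{j'\ne j}n_{j'} .
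$$

Since $j$ and the input distribution were arbitrary, (2) follows. ∎

## Appendix II: Proof of Theorem 2

Put $v'(S)=v(S)+\epsilon|S|^2$. Throughout this appendix, $S$ and $T$ range over the $k=2^L-1$ nonempty subsets of $[L]$. We use one type of link for each $T$.

**a) We choose weights so that each set has a unique minimizer.** Fix $T$. Since $v\in\mathcal B_L$, there is $w\in\mathbb R_{\ge0}^L$ with $w(T)=v(T)$ and $w(S)\ge v(S)$ for all $S$. Define

$$
w^T_l=\begin{cases}w_l+\epsilon|T|,&l\in T,\\ w_l+2\epsilon L^2,&l\notin T.\end{cases}
$$

Then $w^T(T)=v'(T)$, and $w^T(S)>v'(S)$ for every $S\ne T$.

Choose $\rho\in(0,1)$ so that $(1-\rho)w^T(S)\ge(1+\rho)v'(S)$ whenever $S\ne T$. For every $u=(u_T)$ in the cube $\mathcal Q=[1-\rho,1+\rho]^k$, we then have

$$
\min_Tu_Tw^T(S)=u_Sv'(S). \tag{9}
$$

**b) We build a continuous family of channels.** Put

$$
c=\frac{\rho\epsilon}{2L},\qquad n_0=\Big\lceil\frac2c\max_{T,l}w^T_l\Big\rceil .
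$$

For $u\in\mathcal Q$, put $x_{Tl}=u_Tw^T_l/c$, so that $x_{Tl}\le n_0$. Subchannel $l$ consists of $n_0$ gates and $n_0$ links of each type. The $i$-th link of type $T$ has reliability

$$
\min\{1,\max\{0,\ x_{Tl}-i+1\}\}.
$$

Among the links of type $T$ in subchannel $l$, there are $\lfloor x_{Tl}\rfloor$ of reliability one and $\lceil x_{Tl}\rceil$ of positive reliability. Links of reliability zero can be discarded.

Let $C_s(S;u)$ be the resulting profile. The alphabets do not depend on $u$, and the transition laws are continuous in $u$. By Lemma 1, $C_s(S;u)$ is continuous in $u$.

**c) We estimate the profile.** Apply Theorem 3 with $m=\min_T\sum_{l\in S}\lfloor x_{Tl}\rfloor$, which is at most the number $|S|n_0$ of gates. Together with Lemma 1 and (9), this gives

$$
C_s(S;u)\ge u_Sv'(S)-Lc-2^{-K}Ln_0 .
$$

Theorem 4 and (9) give

$$
C_s(S;u)\le u_Sv'(S)+Lc+15cL(k+1)n_0/K .
$$

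The numbers $c$ and $n_0$ do not depend on $K$. We can therefore fix $K\ge\max\{6,c\}$ so large that, for all $S$ and all $u\in\mathcal Q$,

$$
|C_s(S;u)-u_Sv'(S)|\le\rho\epsilon\le\rho\,v'(S). \tag{10}
$$

**d) We remove the error.** Consider the continuous map

$$
u\longmapsto\Big(1+u_S-\frac{C_s(S;u)}{v'(S)}\Big)_S .
$$

By (10), it sends $\mathcal Q$ into itself. Brouwer's theorem provides a fixed point $u^*$. At this point, $C_s(S;u^*)=v'(S)$ for every $S$, as required. ∎

## References

[1] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Secure communication over parallel relay channel," *IEEE Trans. Inf. Forensics Security*, vol. 7, 2012; arXiv:1011.2115.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] Y. Liang, H. V. Poor, and S. Shamai, "Secure communication over fading channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

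[5] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] V. R. Cadambe and S. A. Jafar, "Parallel Gaussian interference channels are not always separable," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] H. Boche and R. F. Schaefer, "Capacity results and super-activation for wiretap channels with active wiretappers," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013.

[9] J. Nötzel, M. Wiese, and H. Boche, "The arbitrarily varying wiretap channel: Secret randomness, stability, and super-activation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[11] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 2009.

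[12] M. E. Shirokov, "On $n$-partite superactivation of quantum channel capacities," arXiv:1411.5386.

[13] L. S. Shapley, "On balanced sets and cores," *Naval Res. Logist. Quart.*, vol. 14, 1967.

[14] E. Kalai and E. Zemel, "Totally balanced games and games of flow," *Math. Oper. Res.*, vol. 7, 1982.

[15] D. Leung and G. Smith, "Continuity of quantum channel capacities," *Commun. Math. Phys.*, vol. 292, 2009.

[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[17] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, vol. 28, 2014.

[18] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.
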